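# On Asymptotic Strong Duality for Minimal Solutions of Convex Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa's strong duality theorem turns a minimal solution of a convexlike set optimization problem into a *weak* minimal solution of a Lagrangian problem. For closed ordering cones we recover minimality itself, asymptotically and without a constraint qualification. If the upper sets of the values are closed and proper, minimal solutions are characterized by nets of linear multipliers, and Kuroiwa's theorem follows in the limit. We also bound the best Lagrangian minimality gap by a primal gap which vanishes at stable solutions. The bound has factor $m+1$ for $m$ constraints. For a polyhedral cone in $\mathbb R^n$ and a compact convex value, it has Hölder exponent $2/(n+1)$ in every constraint space. Both are sharp, and outside these two cases a stable solution can have a positive gap for all multipliers of Kuroiwa's form.

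**Keywords.** Set optimization, Lagrangian duality, minimal solution, duality gap.

## 1 Introduction and Preliminaries

In set optimization the values of a set-valued objective are compared as sets. Kuroiwa [12] introduced two duals of such a problem, (SD) built from minimal Lagrangian values and (wSD) built from weak minimal ones. His strong duality theorem assumes a minimal solution, but its conclusion concerns only the weak order.

Later multiplier rules for set relations treat weak and approximate weak solutions [10, 13, 15] or Henig proper solutions [11]. The rules in [10, 13, 15] need less convexity than ours, but Schrage [15] showed that their hypotheses reduce them to the vector criterion. Other theories change the solution concept [8] or replace linear multipliers by convex processes [6]. Here we keep the solutions and the linear multipliers of [12], and determine how much of minimality passes to the Lagrangian.

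Our setting is as follows. Let $X$ be a nonempty set, and let $Y,Z$ be nonzero real normed spaces with closed pointed convex cones $K,L$, where $L$ is solid. The positive dual cones are $K^+,L^+$. The maps $F:X\to2^Z$ and $G:X\to2^Y$ have nonempty values. The primal problem is

$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } G(x)\cap(-K)\ne\emptyset .$$

For nonempty $B,C\subset Z$ we write

$$B\le C\iff C\subset B+L,\qquad B<C\iff C\subset B+\operatorname{int}L .$$

These are the relations $\le^l_L$ and $\le^l_{\operatorname{int}L}$ of [12]. A feasible $x_0$ is *minimal* if $F(x)\le F(x_0)$, with $x$ feasible, implies $F(x_0)\le F(x)$.

Let $\mathcal L_+$ be the set of linear maps $T:Y\to Z$ with $T(K)\subset L$. The sets $F(x)+T(y)$, $(x,y)\in\operatorname{Gr}(G)$, are the *Lagrangian values* of $T$. The minimal ones form the objective $\Phi(T)$ of (SD). We write $y^*\otimes b$ for the map $y\mapsto y^*(y)b$.

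The hypotheses of [12] are the following.

- **(H1)** $F$ has compact convex values.
- **(H2)** For $(x_1,y_1),(x_2,y_2)\in\operatorname{Gr}(G)$ and $\lambda\in(0,1)$, some $(x,y)\in\operatorname{Gr}(G)$ satisfies $F(x)\le(1-\lambda)F(x_1)+\lambda F(x_2)$ and $y\le_K(1-\lambda)y_1+\lambda y_2$.
- **(H3)** $G(x')\cap(-\operatorname{int}K)\neq\emptyset$ for some $x'$.

By induction, (H2) extends to finite convex combinations.

**Theorem K** ([12, Theorem 2.1]). *Assume (H1)–(H3), and let $x_0$ be minimal. There are $y_0^*\in K^+$ and $\mu:\operatorname{int}L\to(0,\infty)$, with $1/\mu$ affine, such that for each $b\in\operatorname{int}L$ no Lagrangian value $B$ of $y_0^*\otimes\mu(b)b$ satisfies $B<F(x_0)$.*

The statement in [12] also has $y_0^*\neq0$. This must be omitted, since it fails whenever $G(x_0)$ meets $-\operatorname{int}K$. Closedness of the cones is not assumed in [12]. Once $K$ is closed and solid, taking $Y$ normed loses nothing: use the gauge of an order interval $[-k,k]$ with $k\in\operatorname{int}K$.

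Theorem K allows Lagrangian values $B\le F(x_0)$ that are far from $F(x_0)$. Section 2 constructs multipliers that force such values close to $F(x_0)$, first pointwise (Theorem 2.1) and then, under further conditions, uniformly (Theorem 2.2). Section 3 shows that the uniform results are sharp.

We need some notation. Fix any $a\in\operatorname{int}L$, and $r>0$ such that $L$ contains the closed ball of radius $r$ about $a$. Put

$$W=\{w\in L^+\mid w(a)=1\},\qquad \sigma_B(w)=\inf_{z\in B}w(z).$$

The set $W$ is convex and weak* compact, $\|w\|\le1/r$ on $W$, and $L=\{z\mid w(z)\ge0\ \forall w\in W\}$.

Throughout, $x_0$ is feasible, $y_0\in G(x_0)\cap(-K)$, $A=F(x_0)$, and $A+L\ne Z$. We use the Gerstewitz-type functional (cf. [9])

$$e(B)=\inf\{t\in\mathbb R\mid A\le B+ta\}.$$

Since $A+L\neq Z=\bigcup_t(L-ta)$, we have $e>-\infty$ and $e(A)=0$. Also

$$e(B+sa)=e(B)-s,\qquad e(B)=\sup_{z\in B}e(\{z\}),\qquad B\le C\Rightarrow e(B)\ge e(C).$$

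For $B\le A$, the Hausdorff distance satisfies

$$r\,e(B)\le d_H(A+L,B+L)\le\|a\|\,e(B).$$

If $A$ is compact and convex, separation from $A+L$ gives

$$e(B)=\sup_{w\in W}\big(\sigma_A(w)-\sigma_B(w)\big).\tag{1}$$

## 2 Duality for Minimal Solutions of Set Optimization

We first measure how far $A$ is from being minimal.

**Definition 2.1 (Minimality Gaps)** The primal gap, and the Lagrangian gap of $T\in\mathcal L_+$, are

$$\delta=\inf_{\eta>0}\sup\{e(F(x))\mid (x,y)\in\operatorname{Gr}(G),\ F(x)\le A+\eta a,\ d(y,-K)\le\eta\},$$

$$\delta(T)=\inf_{\eta>0}\sup\{e(B)\mid B\text{ is a Lagrangian value of }T,\ B\le A+\eta a\}.$$

We put $\delta^*=\inf_{y^*\in K^+}\delta(y^*\otimes a)$, and call $x_0$ *stable* if $\delta=0$.

The pair $(x_0,y_0)$ shows that these numbers lie in $[0,\infty]$. Stability is an image-space form of pointwise well-posedness (cf. [7]). It implies minimality when $A+L$ is closed. If $\delta(T)<\varepsilon$, then for all $(x,y)\in\operatorname{Gr}(G)$,

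$$F(x)+T(y)\le F(x_0)\ \Longrightarrow\ F(x_0)\le F(x)+T(y)+\varepsilon a .$$

**Proposition 2.1 (Weak Duality)** *We have $\delta\le\delta(T)$ for every continuous $T\in\mathcal L_+$. In particular, $\delta\le\delta^*$.*

*Proof.* Let $c=2\|T\|/r$. If $d(y,-K)\le\eta$, then $y\le_Ku$ for some $u$ with $\|u\|\le2\eta$, so $T(y)\le_Lc\eta a$. If also $F(x)\le A+\eta a$, then $B=F(x)+T(y)$ satisfies $B\le A+(1+c)\eta a$ and $e(B)\ge e(F(x))-c\eta$. Let $\eta\to0$. ∎

Our first main theorem replaces (H1) by the weaker condition

- **(H0)** $F(x)+L$ is closed and different from $Z$ for every $x$.

Limits of multipliers take the place of (H3), as in scalar convex programming [16].

**Theorem 2.1 (Asymptotic Strong Duality)** *Assume (H0) and (H2). The following are equivalent.*

(i) *$x_0$ is minimal.*

(ii) *There is a net $(y_\nu^*)$ in $K^+$ such that, for each $(x,y)\in\operatorname{Gr}(G)$ and $\gamma>0$, eventually*
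$$F(x)+y_\nu^*(y)a\le A\ \Longrightarrow\ e\big(F(x)+y^*_\nu(y)a\big)\le\gamma .$$

*If moreover $A$ is compact and (H3) holds, every such net has a weak\* cluster point, and every cluster point satisfies the conclusion of Theorem K.*

The second gives one multiplier for all $(x,y)$ at once.

**Theorem 2.2 (Uniform Strong Duality)** *Assume (H2).*

(a) *If $\dim Y=m<\infty$, then*
$$\delta\le\delta^*\le(m+1)\,\delta .$$

(b) *If $Z=\mathbb R^n$, $L$ is polyhedral and $A$ is compact and convex, then*
$$\delta\le\delta^*\le C\big(\delta+\delta^{2/(n+1)}\big),$$
*where $C$ depends only on $A$, $L$ and $a$.*

(c) *If $F(X)=\bigcup_xF(x)$ is totally bounded and $A$ is compact and convex, then $\delta=0$ implies $\delta^*=0$.*

*In each case, $x_0$ is stable if and only if $\delta^*=0$.*

Part (a) needs no closedness, boundedness or convexity of the values, and no Slater condition.

The proofs use two lemmas. The first is a quantitative cancellation law, proved by iteration in the manner of Rådström [14].

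**Lemma 2.1** *Let $B_i\le A$ for $i=1,\dots,p$, and let $B=\sum\lambda_iB_i$ with $\lambda_i>0$ and $\sum\lambda_i=1$. Then $B\le A$, and $e(B)\ge\lambda_je(B_j)$ for every $j$.*

*Proof.* Every set is contained in each convex Minkowski combination of copies of itself. Hence $B\le\lambda_jB_j+(1-\lambda_j)A\le A$.

Let $t>e(B)$ and $b\in B_j$. Then $\lambda_jb+ta+(1-\lambda_j)A\subset A+L$. So the contraction $z\mapsto\lambda_jb+ta+(1-\lambda_j)z$ maps $A+L$ into itself, and its fixed point $b+(t/\lambda_j)a$ lies in $\operatorname{cl}(A+L)$. Since $\operatorname{cl}(A+L)+\varepsilon a\subset A+L$ for all $\varepsilon>0$, we get $e(B_j)\le t/\lambda_j$. ∎

**Lemma 2.2** *Let $(x_0,y_0)\in M\subset\operatorname{Gr}(G)$ and $\gamma>0$. Put*
$$D=\{(y,s)\mid (x,y)\in M,\ F(x)-sa\le A,\ e(F(x)-sa)>\gamma\ \text{ for some }x\}.$$
*At least one of the following holds.*

(I) *There are $y^*\in K^+$ and $\beta>0$ such that $e(F(x)+y^*(y)a)\le\gamma$ whenever $(x,y)\in M$ and $F(x)+y^*(y)a\le A+\beta a$.*

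(II) *For each $\eta>0$, some $(\bar y,\bar s)\in\operatorname{conv}D$ has $d(\bar y,-K)\le\eta$ and $\bar s\le\eta$.*

*Proof.* Note that $(y_0,\gamma+1)\in D$. If (II) fails, the origin lies outside the closure of $\operatorname{conv}D+(K\times\mathbb R_+)$. Separation gives $(y^*,\alpha)\in K^+\times\mathbb R_+$ with $\inf_D(y^*(y)+\alpha s)>0$. Since $y^*(y_0)\le0$, we have $\alpha>0$. After scaling, $y^*(y)+s>\beta$ on $D$ for some $\beta>0$.

Let $(x,y)\in M$ and $F(x)+y^*(y)a\le A+\beta a$. Put $s=\beta-y^*(y)$. Then $F(x)-sa\le A$ and $(y,s)\notin D$. Therefore
$$e(F(x)+y^*(y)a)+\beta=e(F(x)-sa)\le\gamma .\qquad∎$$

*Proof of Theorem 2.1.* (ii)⇒(i). Let $y\in G(x)\cap(-K)$ and $F(x)\le A$. Then $F(x)+y^*_\nu(y)a\le F(x)\le A$, so $e(F(x))\le\gamma$ for all $\gamma>0$. As $A+L$ is closed, $A\le F(x)$.

(i)⇒(ii). Take a finite $M\ni(x_0,y_0)$ and $\gamma>0$. Each pair $(x_j,y_j)\in M$ contributes a set $\{y_j\}\times I_j$ to $D$. Discard the indices with $I_j=\emptyset$. The other $I_j$ are half-lines, bounded below because $F(x_j)+L\ne Z$. Put $s_j=\inf I_j$ and $B_j=F(x_j)-s_ja$. Then $e(B_j)\ge\gamma$, and $B_j\le A$ by (H0).

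Suppose (II) holds. By compactness of the simplex, some convex weights satisfy $\sum\lambda_jy_j\in-K$ and $\sum\lambda_js_j\le0$. By (H2) there is a feasible $x$ with $F(x)\le\sum\lambda_jB_j$. Lemma 2.1 gives $F(x)\le A$ and $e(F(x))\ge\gamma/|M|>0$, contradicting minimality.

So (I) gives a multiplier $y^*_{M,\gamma}$. Directing the pairs $(M,\gamma)$ by increasing $M$ and decreasing $\gamma$ proves (ii).

For the last assertion, take any net as in (ii). Then
$$y\in G(x),\quad F(x)\le A+sa\quad\Longrightarrow\quad\liminf_\nu y_\nu^*(y)\ge-s.\tag{2}$$
Indeed, if $s+y_\nu^*(y)<-\gamma$, the Lagrangian value is $\le A$ and has $e>\gamma$.

Take $y'\in G(x')\cap(-\operatorname{int}K)$. Since $A$ is bounded, $F(x')\le A+sa$ for some $s$. By (2), $y^*_\nu(-y')$ is eventually bounded above. As $-y'\in\operatorname{int}K$, a tail of the net is norm bounded, so the net has a weak* cluster point.

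For any cluster point $y_0^*$, put
$$Q=\{z+y_0^*(y)a\mid (x,y)\in\operatorname{Gr}(G),\ F(x)\le A+z\}.$$
This set is nonempty, satisfies $Q+L=Q$, and is convex by (H2). It misses $-\operatorname{int}L$. Otherwise $F(x)\le A-(y_0^*(y)+\varepsilon)a$ for some $(x,y)$ and $\varepsilon>0$, contrary to (2). Hence some $z^*\in W$ is nonnegative on $Q$.

Put $\mu(b)=1/z^*(b)$ and $T_b=y_0^*\otimes\mu(b)b$. Suppose that $A\subset U:=F(x)+T_b(y)+\operatorname{int}L$. The open sets $U+\varepsilon a$ increase to $U$ as $\varepsilon\downarrow0$, so one of them contains $A$. Then $F(x)\le A+z$ with $z=-T_b(y)-\varepsilon a$. This gives $0\le z^*(z)+y_0^*(y)=-\varepsilon$, a contradiction. ∎

*Proof of Theorem 2.2.* The lower bounds are Proposition 2.1. For the upper bounds we may assume $\delta<\infty$ and $\delta^*>0$.

Let $0<\gamma<\delta^*$ and $M=\operatorname{Gr}(G)$. Then (I) fails, so (II) holds. Given $\eta>0$, write the point in (II) as $\sum\lambda_i(y_i,s_i)$ with $(y_i,s_i)\in D$. Take corresponding $x_i$, and put
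$$B_i=F(x_i)-s_ia,\qquad B=\sum\lambda_iB_i .$$
Thus $B_i\le A$ and $e(B_i)>\gamma$. By (H2), some $(x,y)\in\operatorname{Gr}(G)$ has $y\le_K\bar y$ and $F(x)\le B+\bar sa$. Consequently
$$d(y,-K)\le\eta,\qquad F(x)\le A+\eta a,\qquad e(F(x))\ge e(B)-\eta.\tag{3}$$
So any lower bound for $e(B)$ that is independent of $\eta$ is a lower bound for $\delta$.

(a) We use a Carathéodory reduction, as in the duality gap estimates of [1]. Suppose more than $m+1$ weights are positive. There is a nonzero vector $(\xi_i)$, supported on these indices, with $\sum\xi_i=0$ and $\sum\xi_iy_i=0$. Changing its sign if necessary, we have $\sum\xi_is_i\le0$. Move $\lambda$ in the direction $\xi$ until a weight vanishes. This preserves $\bar y$ and does not increase $\bar s$.

We may therefore assume that at most $m+1$ weights are positive. Lemma 2.1 gives $e(B)\ge\gamma/(m+1)$. Hence $\gamma\le(m+1)\delta$, and we let $\gamma\uparrow\delta^*$.

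For (b) and (c), suppose that a set $W_0\subset W$ with $N$ elements and a number $\kappa>0$ satisfy
$$e(\{z\})\le\max_{w\in W_0}\big(\sigma_A(w)-w(z)\big)+\kappa\qquad(z\in F(X)).\tag{4}$$
We claim that
$$\delta^*\le N\delta+\kappa.\tag{5}$$
It suffices to treat $\kappa<\gamma<\delta^*$. Inequality (4) persists when $z$ is translated along $a$. So each $i$ has a $w_i\in W_0$ with $\sigma_A(w_i)-\sigma_{B_i}(w_i)>\gamma-\kappa$. For some $w\in W_0$, the indices with $w_i=w$ have total weight at least $1/N$. All indices satisfy $\sigma_{B_i}(w)\le\sigma_A(w)$, and $\sigma_B=\sum\lambda_i\sigma_{B_i}$. By (1), $e(B)\ge(\gamma-\kappa)/N$. Now (3) gives (5).

(c) The functions $z\mapsto\sigma_A(w)-w(z)$, $w\in W$, are $1/r$-Lipschitz with supremum $e(\{z\})$. Take a finite $r\kappa/3$-net of $F(X)$. At each of its points choose a $w$ attaining the supremum within $\kappa/3$. These functionals satisfy (4). If $\delta=0$, then (5) gives $\delta^*\le\kappa$ for every $\kappa>0$.

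(b) We adapt Dudley's approximation argument [4] (see also [2]) to the faces of $L^+$. The gaps do not depend on the norm of $Z$, so we use the Euclidean norm. Let $0<\tau\le1$.

For each nonzero face $\Gamma$ of $L^+$, consider the pairs $(p,u)$ with $p\in A$, $u\in\Gamma$, $|u|=1$ and $u\cdot p=\sigma_A(u)$. Two such pairs satisfy $(p-p')\cdot(u-u')\le0$, so
$$|(p-u)-(p'-u')|^2\ge|p-p'|^2+|u-u'|^2.\tag{6}$$

Choose a maximal family of pairs whose points $p-u$ are at least $\tau$ apart. These points have distance $1$ from $A$. The open balls of radius $\tau/2$ about them are disjoint and lie in $\{z: |d(z,A)-1|<\tau/2\}$. This shell has volume $O(\tau)$ by Steiner's formula, so the family has $O(\tau^{1-n})$ members.

Let $W_0$ consist of the vectors $u/(u\cdot a)$ from all these families. There are finitely many faces, so $N\le C_1\tau^{1-n}$ with $C_1=C_1(A,L)$.

Given $z\in Z$, the point $q=z+e(\{z\})a$ is on the boundary of $A+L$. Write $q=p+\ell$ with $p\in A$ and $\ell\in L$, and take a unit inner normal $u$ at $q$. Then $u\cdot p=\sigma_A(u)$, and $u$ lies in the face $\Gamma=L^+\cap\ell^\perp$. By maximality and (6), the family for $\Gamma$ contains a pair $(p',u')$ with $|p-p'|\le\tau$ and $|u-u'|\le\tau$. Hence
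$$u'\cdot q-\sigma_A(u')=u'\cdot(p-p')\le(u'-u)\cdot(p-p')\le\tau^2.$$
Dividing by $u'\cdot a\ge r$ gives (4) with $\kappa=\tau^2/r$. By (5),
$$\delta^*\le C_1\tau^{1-n}\delta+\tau^2/r.$$
Take $\tau=\min\{1,\delta^{1/(n+1)}\}$ if $\delta>0$, and let $\tau\to0$ if $\delta=0$. ∎

For compact problems stability is automatic, and every minimal value is a limit of values of (SD).

**Corollary 2.1** *Assume (H1) and (H2). Let $X$ be a metric space, $\operatorname{Gr}(G)$ compact and $F$ upper semicontinuous. If $x_0$ is minimal, then $\delta^*=0$. Moreover, there are continuous $T_k\in\mathcal L_+$ and $A_k\in\Phi(T_k)$ with*
$$A_k\le F(x_0)\le A_k+a/k\qquad(k\ge1).$$

*Proof.* Suppose $\delta>0$. Then there are pairs $(x_k,y_k)\in\operatorname{Gr}(G)$ with $F(x_k)\le A+a/k$, $d(y_k,-K)\le1/k$ and $\inf_ke(F(x_k))>0$. Pass to a subsequence converging to $(x,y)\in\operatorname{Gr}(G)$. Then $y\in-K$.

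For each $\varepsilon>0$, upper semicontinuity gives $F(x)\le F(x_k)+\varepsilon a$ eventually. Since $F(x)+L$ is closed, $F(x)\le A$. By minimality $A\le F(x)$, so $\limsup e(F(x_k))\le0$, a contradiction. Thus $\delta=0$. As $F(X)$ is compact, Theorem 2.2(c) gives $\delta^*=0$.

Choose $T_k=y_k^*\otimes a$ with $\delta(T_k)<1/k$. For each $B$, the set $\{(x,y)\in\operatorname{Gr}(G)\mid F(x)+T_k(y)\le B\}$ is compact. So every chain of Lagrangian values has a lower bound among them. Zorn's lemma gives $A_k\in\Phi(T_k)$ with $A_k\le A+T_k(y_0)\le A$. Finally, $e(A_k)\le\delta(T_k)<1/k$. ∎

## 3 Sharpness of Duality for Minimal Solutions

First, the passage to a limit cannot be avoided, and the multiplier of Theorem K can leave a large gap.

**Example 3.1** Let $X=[-1,1]^2$, $K=\mathbb R_+$, $L=\mathbb R_+^2$ and $a=(1,1)$. Put
$$F(u,v)=\{((v^2-u)_+^2,\,-v)\},\qquad G(u,v)=\{u\}.$$
Then (H1)–(H3) hold and $x_0=(0,0)$ is minimal. Corollary 2.1 gives $\delta^*=0$.

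Let $T\in\mathcal L_+$ and $T(1)=(t_1,t_2)$. Take $(u,v)=(-\varepsilon,0)$ if $t_1>0$, and $(u,v)=(\varepsilon^2,\varepsilon)$ if $t_1=0$. For small $\varepsilon>0$ the Lagrangian value lies in $-L\setminus\{0\}$. So $F(x_0)\notin\Phi(T)$ for every $T\in\mathcal L_+$.

The first choice also shows that only $y_0^*=0$ works in Theorem K. For this multiplier, $F(1,1)=\{(0,-1)\}$ gives $\delta(0)\ge1$.

The next two theorems use a common construction. Take compact convex sets $A$ and $C_j$, vectors $y_j\in Y$ ($j\in J$), and a subspace $V\subset Z$. Let $X$ consist of the pairs $(\lambda,z)$, where $z\in V$ and $\lambda\in\mathbb R_+^J$ has finite support and sum at most $1$. Put
$$F(\lambda,z)=\Big(1-\sum\lambda_j\Big)A+\sum\lambda_jC_j+z,\qquad G(\lambda,z)=\Big\{\sum\lambda_jy_j\Big\},\tag{7}$$
and $x_0=(0,0)$. Both maps preserve convex combinations, so (H1) and (H2) hold. If $V=\ker w_0$ with $w_0\in W$, then for every linear $T$ and every $j$,
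$$C_j+w_0(Ty_j)\,a\ \text{ is a Lagrangian value of }T.\tag{8}$$
To see this, take $\lambda_j=1$ and $z=w_0(Ty_j)a-Ty_j$.

**Theorem 3.1 (Sharpness of the Factor and the Exponent)** *Let $n\ge2$, $L=\mathbb R^n_+$, $a=(1,\dots,1)$, and let $A$ be the Euclidean unit ball. There is $c_n>0$ such that, for each $m\ge1$, some problem with $K=\mathbb R^m_+$ and $F(x_0)=A$ satisfies (H1)–(H3) and*
$$\inf_{T\in\mathcal L_+}\delta(T)=\delta^*=(m+1)\delta=c_nm^{-2/(n-1)}.$$

So the factor $m+1$ is optimal for every $m$, even if all positive operators are allowed. As $m\to\infty$, we have $\delta\to0$ and $\delta^*\asymp\delta^{2/(n+1)}$, with $A,L,a$ fixed. Hence the exponent in Theorem 2.2(b) is optimal too.

*Proof.* Let $\tau=c\,m^{-1/(n-1)}$ with $c=c(n)$ small. Choose unit vectors $u_1,\dots,u_{m+1}\in\mathbb R^n_+$ at distance at least $\tau$ from each other and from the coordinate vectors. Put
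$$h=\frac{\tau^2}{8\sqrt n},\qquad B_j=\operatorname{conv}(A\cup\{-u_j-ha\}),\qquad\varphi_j=\sigma_A-\sigma_{B_j}.$$
For a unit vector $u\in\mathbb R^n_+$,
$$\varphi_j(u)=\big(h\,u\cdot a-\tfrac12|u-u_j|^2\big)_+ ,$$
which vanishes unless $|u-u_j|<\tau/2$. So on $W$ each $\varphi_j$ has maximum $h$, at most one is nonzero at any point, and all vanish at the coordinate functionals.

Let $y_1,\dots,y_m$ be the standard basis of $\mathbb R^m$, and $y_{m+1}=-\sum_{j\le m}y_j$. Let $S(y)$ be the sum of the coordinates of $y$. Use (7) with
$$C_j=B_j-S(y_j)a,\qquad w_0=(1/n,\dots,1/n),\qquad V=\ker w_0.$$
The vector $y_{m+1}$ gives (H3).

Let $T\in\mathcal L_+$. Since $\sum y_j=0$, some $j$ has $w_0(Ty_j)\le S(y_j)$. By (8), $T$ has a Lagrangian value $B\le B_j\le A$. Thus $\delta(T)\ge e(B_j)=h$.

Now let $F(\lambda,z)\le A+\eta a$ and $d(y,-K)\le\eta$, where $y=\sum\lambda_jy_j$. For $w\in W$,
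$$-\eta\le\sigma_A(w)-\sigma_{F(\lambda,z)}(w)=\sum\lambda_j\varphi_j(w)+S(y)-w(z).$$
The coordinate functionals give $z^i\le S(y)+\eta$. Averaging over $i$ gives $S(y)\ge-\eta$. Every coordinate of $y$ is at most $\eta$, so $y=O(\eta)$. Since $\sum z^i=0$, also $z=O(\eta)$.

The coordinates of $y$ are $\lambda_j-\lambda_{m+1}$, so $\max\lambda_j\le1/(m+1)+O(\eta)$. By (1), $\delta\le h/(m+1)$. Theorem 2.2(a) now yields
$$h\le\inf_{T\in\mathcal L_+}\delta(T)\le\delta^*\le(m+1)\delta\le h.\qquad∎$$

Call $L$ *polyhedral* if it is a finite intersection of closed half-spaces. Since $L$ is pointed, this forces $\dim Z<\infty$.

**Theorem 3.2 (Sharpness of the Hypotheses)** *Suppose that $K$ is solid, $\dim Y=\infty$, and $L$ is not polyhedral. Then some problem satisfying (H1)–(H3) has a stable minimal solution with the following property: every $T=y^*\otimes b$, with $y^*\in K^+$ and $b\in L$, has a Lagrangian value $B\le A$ with $e(B)\ge1$.*

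*If $L$ has a bounded base, in particular if $\dim Z<\infty$, the problem can be chosen so that this holds for every linear $T$.*

*Proof.* **The sets.** If $L$ has a bounded base, choose $w_0\in W$ and $R>0$ with $\|\ell\|\le Rw_0(\ell)$ on $L$, and put $V=\ker w_0$. Otherwise take any $w_0\in W$ and $V=\{0\}$. Let $A=\{0\}$.

By the Krein–Milman theorem, $W$ has infinitely many extreme points. They have a weak* accumulation point. Separating extreme points from it one at a time, inside shrinking neighborhoods, gives a sequence of disjoint relatively open sets $U_j\subset W\setminus\{w_0\}$, each containing an extreme point.

Choquet's lemma [3, 5] states that the open slices containing an extreme point of a compact convex set form a neighborhood base at that point. Since $w(a)=1$ on $W$, it gives $p_j\in Z$ with
$$\emptyset\ne\{w\in W\mid w(p_j)<0\}\subset U_j .$$
Scale $p_j$ so that $\min_Ww(p_j)=-1$. Put $C_j=\operatorname{conv}\{0,p_j\}$ and $\varphi_j(w)=(-w(p_j))_+$. Then $C_j\le A$ and $e(C_j)=1$. At most one $\varphi_j$ is nonzero at any point of $W$, and all vanish at $w_0$. Relabel the indices as $j=(k,i)$, $1\le i\le k<\infty$.

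**The vectors.** Since $K$ is closed and pointed, $K^+$ separates points. So its restrictions to any infinite-dimensional subspace span an infinite-dimensional space. We can therefore find finite biorthogonal systems of any length with vectors in that subspace and functionals in $K^+$. By scaling, the functionals can have arbitrarily small norm.

Start with such a system $(d_1,d_2;g_1,g_2)$ with $\|g_1\|,\|g_2\|\le1$. Put
$$c_1=d_1,\qquad c_k=-d_1/k+d_2/k^2\quad(k\ge2).$$
For $k=1,2,\dots$ choose a system $(v_{k,i};f_{k,i})_{i\le k}$ and define
$$y_{k,i}=c_k+v_{k,i}-\frac1k\sum_{i'}v_{k,i'},$$
subject to two requirements:

- the $v_{k,i}$ are annihilated by $g_1$, $g_2$ and all $f_{l,i'}$ with $l<k$;
- $\|f_{k,i}\|\le1$, and $|f_{k,i}|\le1/k$ on the bounded set consisting of all $c_l$ and all $y_{l,i'}$ with $l<k$.

It follows that
$$f_{k,i}(y_{k,i})\ge1-2/k,\qquad f_{k,i}(y_j)\ge-2/k\quad\text{for all }j=(l,i').\tag{9}$$

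Add one more index $*$, with $C_*=\{a\}$, $y_*\in-\operatorname{int}K$ and $\|y_*\|\le1$. Define the problem by (7). It satisfies (H1)–(H3).

**The Lagrangian gap.** Let $\psi$ be any linear functional on $Y$. Either $\psi(c_1)\le0$, or $\psi(c_k)<0$ for large $k$. Since $c_k$ is the mean of the $y_{k,i}$, some $j\neq*$ has $\psi(y_j)\le0$.

For $T=y^*\otimes b$, take $\psi=y^*$ and $B=C_j+Ty_j$. If $L$ has a bounded base and $T$ is arbitrary, take $\psi=w_0\circ T$ and the value $B$ in (8). In both cases $B\le C_j\le A$, so $e(B)\ge1$.

**Stability.** Let $0<\eta\le1$, and let $(\lambda,z)$ satisfy the two constraints in the definition of $\delta$. For $w\in W$,
$$-\eta\le-\sigma_{F(\lambda,z)}(w)=\sum_{j\ne*}\lambda_j\varphi_j(w)-\lambda_*-w(z).\tag{10}$$
Taking $w=w_0$ gives $\lambda_*\le\eta$. Hence $y'=\sum_{j\ne*}\lambda_jy_j$ has $d(y',-K)\le2\eta$. So $g_1$, $g_2$ and all $f_{k,i}$ are at most $2\eta$ at $y'$.

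Put $\Lambda_k=\sum_i\lambda_{k,i}$. Applying $g_2$, then $g_1$ and the Cauchy–Schwarz inequality, we obtain
$$\sum_{k\ge2}\frac{\Lambda_k}{k^2}\le2\eta,\qquad\Lambda_1\le2\eta+\sum_{k\ge2}\frac{\Lambda_k}k\le2\eta+\sqrt{2\eta}.$$
Together with (9), this gives $\lambda_{k,i}\le\min\{2\eta k^2,\ 2\eta+2/k\}$ for $k\ge2$. Distinguishing $k\le\eta^{-1/3}$ from $k>\eta^{-1/3}$, we find that $\lambda_j\le4\eta^{1/3}$ for all $j$.

Now (10) gives $5\eta^{1/3}a-z\in L$. If $L$ has a bounded base, this vector has norm at most $5R\eta^{1/3}$. Otherwise $z=0$. In both cases $\|z\|=O(\eta^{1/3})$. By (1) and (10), $e(F(\lambda,z))=O(\eta^{1/3})$ uniformly. So $\delta=0$, and $x_0$ is stable and minimal. ∎

Theorems 2.2 and 3.2 together determine the spaces in which uniform strong duality holds.

**Corollary 3.1** *Fix $Y,K,Z,L$ with $K$ solid. The following are equivalent.*

(i) *For every problem satisfying (H1)–(H3), every stable solution has $\delta^*=0$.*

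(ii) *$Y$ is finite-dimensional or $L$ is polyhedral.*
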